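# Worst-case disturbance gains of robust MPC based on nominal predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust model predictive control (MPC) based on nominal predictions tightens its constraints with a gain $K$ that may be chosen independently of the cost. We determine how much this freedom can amplify disturbances, for linear plants with quadratic costs and convex constraints. (i) The closed loop satisfies an explicit energy inequality, so its $\ell_2$ gain is bounded independently of the constraints and of the horizon $N$. (ii) Suppose that $K$ is also the terminal gain and is not optimal for some disturbance direction. Then this inequality implies every quadratic performance bound that holds for all horizons and polytopic constraints, provided that the constraints may involve six auxiliary delays and one auxiliary input. This gives the exact worst-case $\ell_2$ gain. (iii) In the same class, the worst-case $\ell_p$ gain is of order $N^{|1-2/p|}$. In particular, the worst-case peak gain grows linearly with the horizon. (iv) A reweighted cost removes this growth. For controllable plants with bounded constraints and a positive margin, it also permits a terminal equality constraint at long horizons without a deadbeat gain.

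## 1. Introduction

Constraint tightening makes a predictive controller robust while leaving its online problem essentially nominal. The disturbances are accounted for offline through a feedback gain $K$. This gain proves that the constraints can be met, but the input that is applied comes from a different, nonlinear law. The disturbance rejection of $K$ therefore does not automatically pass to the closed loop.

In [2], $K$ is the linear quadratic regulator (LQR) gain of the cost, and the closed loop approaches the LQR loop. In [3], the gain is applied explicitly to keep the state in a fixed tube. Alvarado, Krupa, Limon and Alamo [1] keep the first formulation but free $K$ from the cost, so that $K$ can be tuned for the domain of attraction and the weights for performance. They prove input-to-state stability (ISS), with a gain that depends on the horizon and on the constraint sets. They also propose long horizons as a way to simplify the terminal set. Offline optimization of the tightening is developed further in [4]. These works leave open what the separation of $K$ from the cost does to performance.

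Several methods give quantitative bounds. Sector conditions for the quadratic program yield sufficient robustness tests when the zero input is always feasible [5, 6]. Dissipativity arguments yield sufficient matrix inequalities [7]. Other formulations build a prescribed $\ell_2$ gain [8] or a description of unmodeled dynamics [9] into the controller. The regret bounds of [10] require decaying sensitivity estimates and, with them, assumptions on the active constraints. To our knowledge, no earlier work identifies all the quadratic performance bounds that hold regardless of the constraints.

This paper does so for the controller of [1]. Let $P_K$ and $P_*$ be the infinite-horizon cost matrices of $K$ and of the LQR. The main results are:

- The energy of the deviation of the closed loop from the linear law $u=Kx$ is bounded by the initial cost plus the sum of $x^\top(P_K-P_*)x$ along the trajectory of that law. Other terminal ingredients than $(K,P_K)$ add a term that is exponentially small in $N$. No constraint qualification is needed (Theorem 1).
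- Over all horizons and constraints, every valid quadratic performance bound follows from this one. The worst-case deviation gain is exactly an explicit $H_\infty$ norm (Theorem 2 and Corollary 1).
- The worst-case $\ell_p$ gain at horizon $N$ is of order $N^{|1-2/p|}$, so $p=2$ is the only exponent with a uniform bound (Theorem 3).
- Increasing stage weights give uniform bounds for every $p$. With controllability, bounded constraints and a positive margin, they also give an exact version of the terminal equality approximation of [1] (Theorem 4).

The second and third results assume that the terminal gain is $K$ and that $K$ is not optimal for some disturbance direction. Their worst case is taken over polytopes that may couple the plant to a fixed, undisturbed auxiliary system. The extremal polytopes depend on $N$. We do not claim that a given polytope, such as a box, attains the bounds.

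Section 2 describes the controller and Section 3 states the gain theorems. Section 4 develops the tool behind the lower bounds. Section 5 treats the reweighted cost, Section 6 gives an example and Section 7 concludes. The main proofs are in the appendices.

**Notation:** We write $\|x\|_P^2=x^\top Px$. The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. Signals are indexed by $k\ge0$. Their $\ell_p$ norm is $\|\cdot\|_p$ and their $\ell_2$ inner product is $\langle\cdot,\cdot\rangle$. For state-input signals, these are built from the stage norm $|(x,u)|^2=\|x\|_Q^2+\|u\|_R^2$. The unit impulse at time $t$ is $\delta_t$. The signal $w_{<t}$ equals $w$ before time $t$ and zero from then on. The letters $c,C$ denote positive constants that may change between lines.

## 2. Problem statement

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
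where $w(k)$ lies in a zonotope $\mathcal W\ne\{0\}$ centered at the origin. The pair $z=(x,u)$ must lie in a closed convex set $\mathcal Z$. For gains $K$ and $K_t$, put $A_K=A+BK$, $A_t=A+BK_t$ and $C_Kx=(x,Kx)$. Define
$$\mathcal H(i)=\bigoplus_{j=0}^{i-1}A_K^j\mathcal W,\qquad \mathcal L(N)=A_K^{N-1}\mathcal W,\qquad \mathcal Z(i)=\mathcal Z\ominus C_K\mathcal H(i),$$
with $\mathcal H(0)=\{0\}$. For a horizon $N\ge2$, the controller solves
$$\begin{aligned}V_N^*(x)=\min\ &\sum_{i=0}^{N-1}|(\bar x(i),\bar u(i))|^2+\|\bar x(N)\|_P^2\\ \text{s.t. }\ &\bar x(0)=x,\quad \bar x(i+1)=A\bar x(i)+B\bar u(i),\\ &(\bar x(i),\bar u(i))\in\mathcal Z(i),\quad 0\le i<N,\\ &\bar x(N)\in\Omega\ominus\mathcal L(N),\end{aligned}\tag{2}$$
and applies the first optimal input.

**Assumption 1.**

(i) $Q,R\succ0$ and $A_K$ is Schur stable.

(ii) $P\succ0$ and $P-A_t^\top PA_t\succeq Q+K_t^\top RK_t$.

(iii) $\Omega$ is closed and convex, $0\in\Omega$, $A_t\Omega\oplus\mathcal L(N)\subseteq\Omega$ and $C_{K_t}\Omega\subseteq\mathcal Z(N-1)$.

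We call $(N,\mathcal Z,\Omega)$ *admissible* when (iii) holds. The controller of [1] is the case $\mathcal Z=\mathcal X\times\mathcal U$. Standard input-constrained MPC of a stable plant [11] is the case $K=K_t=0$, $\mathcal Z=\mathbb R^n\times\mathcal U$, $\Omega=\mathbb R^n$, in which $\mathcal W$ can be arbitrarily large.

Let $P_K$ solve $P_K-A_K^\top P_KA_K=Q+K^\top RK$, and let $P_*$ be the stabilizing solution of the Riccati equation. We call the terminal pair *matched* if $(K_t,P)=(K,P_K)$. Let the columns of $H_0$ be an orthonormal basis of $\operatorname{span}\mathcal W$, and define
$$\Delta=P_K-P_*\succeq0,\qquad \Gamma=\max_{\omega}\big\|\Delta^{1/2}(e^{\mathrm i\omega}I-A_K)^{-1}H_0\big\|.\tag{3}$$

Finally, $z_K=(x_K,Kx_K)$ denotes the response of the linear law to the same disturbance:
$$x_K(k+1)=A_Kx_K(k)+w(k),\qquad x_K(0)=0.$$
Thus $\Gamma$ is the $\ell_2$ gain from $w$ to $\Delta^{1/2}x_K$. Our objective is to determine the gains from $w$ to the closed-loop signal $z$ that hold uniformly in the constraints.

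## 3. Disturbance gains of the robust MPC

Put $\varepsilon_N=0$ if the terminal pair is matched, and $\varepsilon_N=N\|A_K^{N-1}\|$ otherwise. This sequence is bounded and tends to zero exponentially.

**Theorem 1 (Energy inequality).** *Under Assumption 1, for every feasible $x(0)$ and every $w\in\ell_2$ with values in $\mathcal W$,*
$$\|z-z_K\|_2\le\Big(V_N^*(x(0))+\|\Delta^{1/2}x_K\|_2^2\Big)^{1/2}+C\varepsilon_N\|w\|_2,\tag{4}$$
*where $C$ does not depend on $(N,\mathcal Z,\Omega)$. In particular, $x(0)=0$ gives $\|z-z_K\|_2\le(\Gamma+C\varepsilon_N)\|w\|_2$.*

*Proof.* See Appendix A.

For the converse results, we append to (1) the auxiliary system
$$\xi(k+1)=\nu(k),\qquad \xi,\nu\in\mathbb R^6,\tag{5}$$
and a scalar input $r$ that affects no state. The new variables have identity weights and receive no disturbance. The gain $K$ is extended by zero. Both $P_K$ and $P_*$ acquire an identity block, so $\Delta^{1/2}x_K$ and $\Gamma$ do not change. The new variables can influence the plant only through the constraints.

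Let $\mathcal M_N$ be the set of pairs $(w,z)$ obtained as follows. The augmented plant starts at the origin and is controlled by (2), with horizon $N$, the matched terminal pair and any admissible polytopes $\mathcal Z,\Omega$. The disturbance has finite support and values in $\mathcal W$. The signal $z=(x,u)$ contains only the variables of the original plant. Put $\mathcal M=\bigcup_N\mathcal M_N$.

Write $Fw=z_K$. Let $Gv$ be the state-input trajectory of $x(k+1)=A_Kx(k)+Bv(k)$, $u=Kx+v$, from the origin. Every trajectory of (1) from the origin is $Fw+Gv$ with $v=u-Kx$. For a quadratic form $q$ and $w,v\in\ell_2$, with $w$ taking values in $\operatorname{span}\mathcal W$, define
$$J_q(w,v)=\sum_{k\ge0}q\big((Fw+Gv)(k),\,z_K(k),\,w(k)\big),$$
$$J_0(w,v)=\|Gv\|_2^2-\|\Delta^{1/2}x_K\|_2^2.$$
Theorem 1 shows that $J_0\le0$ on $\mathcal M$.

**Theorem 2 (Completeness).** *Suppose that Assumption 1(i) holds and $\Gamma>0$. For every quadratic form $q$, the following are equivalent:*

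*(a) $\sum_k q(z(k),z_K(k),w(k))\le0$ for all $(w,z)\in\mathcal M$.*

*(b) $J_q(w,v)\le0$ whenever $J_0(w,v)\le0$.*

*(c) There is $\lambda\ge0$ such that $J_q\le\lambda J_0$ identically.*

*Proof.* See Appendix C.

By Parseval's identity, (c) is a frequency-domain inequality for a linear system of order $2n$, with one scalar multiplier. It decides the performance specification for all horizons and all admissible polytopes at once.

**Corollary 1 (Exact energy gains).** *Under the hypotheses of Theorem 2,*
$$\sup_{\mathcal M}\frac{\|z-z_K\|_2}{\|w\|_2}=\Gamma .$$
*Let $J_c(w)=\min_v\|Fw+Gv\|_2^2$ be the cost of the unconstrained controller that knows $w$ in advance. Then $\gamma_*=\sup_{\mathcal M}\|z\|_2/\|w\|_2$ satisfies*
$$\gamma_*^2=\sup_{\|w\|_2=1}\Big[J_c(w)+\Big(\sqrt{\|z_K\|_2^2-J_c(w)}+\|\Delta^{1/2}x_K\|_2\Big)^2\Big],\tag{6}$$
*where $w$ takes values in $\operatorname{span}\mathcal W$. In particular, if $\gamma_K$ is the $\ell_2$ gain of the linear law, then $\max\{\gamma_K,\Gamma\}\le\gamma_*\le\gamma_K+\Gamma$.*

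*Proof.* See Appendix C.

**Theorem 3 (Dependence on the horizon).** *Let $1\le p\le\infty$.*

*(a) Under Assumption 1, every closed-loop trajectory from the origin satisfies $\|z\|_p\le CN^{|1-2/p|}\|w\|_p$, with $C$ independent of $(p,N,\mathcal Z,\Omega)$.*

*(b) If Assumption 1(i) holds and $\Gamma>0$, there are $c>0$ and $N_1$, independent of $p$, such that*
$$\sup_{\mathcal M_N}\frac{\|z\|_p}{\|w\|_p}\ge cN^{|1-2/p|}\qquad\text{for all }N\ge N_1.$$

*Proof.* See Appendix D.

With matched terminal ingredients there are therefore two cases. If $\Gamma=0$, as for the LQR gain used in [2], the closed loop started at the origin equals $z_K$. If $\Gamma>0$, its worst-case peak gain grows in proportion to $N$, although the augmented plant, the weights and $K$ stay fixed.

## 4. Synthesis of worst-case constraints

At each sample time, the optimizer revises the plan that it inherited from the previous one. Optimality requires that the cost be nonincreasing at the end of the segment from the inherited plan to the new one. We show that any finite sequence of revisions that meets this condition strictly is produced by some time-invariant polytope. This plays the role of the interpolation theorems used in the worst-case analysis of optimization algorithms [12].

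### 4.1. Realization of a sequence of revisions

Fix $N\ge2$, $T\ge1$ and $w(0),\dots,w(T-1)\in\mathcal W$. A *revision sequence* consists of signals $(v^t,r^t)$, $0\le t\le T$, such that $v^0=0$, $r^0=0$, and both $v^t-v^{t-1}$ and $r^t-r^{t-1}$ are supported in $[t,t+N-1]$. The signals $v^t$ and $r^t$ list the past and planned values of $u-Kx$ and $r$, as seen at time $t$. Put
$$c_t=\big\langle G(v^t-v^{t-1}),\ Gv^t+Fw_{<t}\big\rangle.$$

**Proposition 1 (Realization).** *Suppose that Assumption 1(i) holds and*
$$c_t+\langle r^t-r^{t-1},r^t\rangle<0,\qquad 1\le t\le T.\tag{7}$$
*Then there are admissible polytopes $\mathcal Z,\Omega$ for the augmented plant, with the matched terminal pair, that have the following property. In the closed loop from the origin, the optimal plan at each time $t\le T$ uses the values $(v^t,r^t)$, and its $(\xi,\nu)$ part costs at most one. In particular, $u(t)=Kx(t)+v^T(t)$ for $t\le T$.*

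*Proof.* See Appendix B.

### 4.2. Two elementary revisions

For finitely supported $f$ vanishing before time $t$, the quantity $-2\langle Gf,Fw_{<t}\rangle-\|Gf\|_2^2$ is the cost saved from the state $x_K(t)$ by using $u=Kx+f$ in place of $u=Kx$. Such signals are dense among the $\ell_2$ signals vanishing before $t$. Hence
$$\sup_f\big\{-2\langle Gf,Fw_{<t}\rangle-\|Gf\|_2^2\big\}=\|x_K(t)\|_\Delta^2.\tag{8}$$

Starting one step later cannot save more, so $\|A_Kx\|_\Delta\le\|x\|_\Delta$ for all $x$. It follows that $\Gamma>0$ exactly when $\|\bar w\|_\Delta>0$ for some $\bar w\in\mathcal W$. In that case, (8) gives a signal $f$, supported in some interval $[1,N_0]$, with $\langle Gf,F(\bar w\delta_0)\rangle<0$. After scaling $f$ down,
$$\|Gf\|_2^2+\langle Gf,F(\bar w\delta_0)\rangle=-2b,\qquad b>0.$$
We fix $\bar w,f,b$, and a vector $v_\circ\in\mathbb R^m$ with $\|G(v_\circ\delta_0)\|_2=1$. We use two revisions at time $t$.

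- A *charging step* takes $w(t-1)=\pm\bar w$ and $v^t=v^{t-1}\pm f(\cdot-t+1)$, with a common sign. Then $c_t$ equals $-2b$ plus a term that is odd in this sign. We choose the sign so that $c_t\le-2b$.
- A *kick of size $\sigma$* takes $w(t-1)=0$ and $v^t=v^{t-1}\pm\sigma v_\circ\delta_t$. We choose the sign so that $c_t\le\sigma^2$.

These explain the amplification. Since $K$ is not optimal, a disturbance creates a possible saving. The constraints can tie that saving to an action planned for later, which the controller keeps postponing as the horizon recedes. The postponed action grows and can eventually be exchanged for a large kick.

**Remark 1.** The lower bound of Theorem 3 also holds for a fixed plant with separate state and input constraints containing the origin in their interiors, as required in [1]. Let $X$ and $U$ be the augmented state and input. Add an input $X'$ and a state $\eta$, with $\eta(k+1)=X'(k)-X(k)$, and extend the gain by $X'=X$. Split the weight of $X$ equally between $X$ and $X'$, and give $\eta$ the identity weight. Use the input constraint $(X',U)\in\mathcal Z$, a large box for $X$, the state constraint $\eta=0$ and the terminal set $\Omega\times\{0\}$. The feasible plans and their costs are unchanged. Now relax every inequality defining the state and input polytopes by $\epsilon>0$. This preserves admissibility. The minimizer of a strictly convex quadratic program is continuous in its right-hand side wherever it is feasible. Every finite part of the trajectory is thus recovered as $\epsilon\to0$, and the lower bound uses only finite parts.

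## 5. Using increasing weights and a terminal equality constraint

The growth in Theorem 3 disappears if postponement is penalized. We combine the input parametrization of [2] with the exponential weighting of [13]. Choose $\beta<1$ larger than the spectral radii of $A_K$ and $A_t$, and replace the cost in (2) by
$$\sum_{i=0}^{N-1}\beta^{-2i}\|\bar u(i)-K_t\bar x(i)\|^2.\tag{9}$$
Denote its optimal value by $\tilde V_N^*$. The variables, constraints and stage structure are those of (2). If $K_t$ is the LQR gain, the controller applies the LQR input whenever the LQR plan is feasible.

In [1, §5], the terminal constraint $\bar x(N)=0$ is proposed as a practical approximation when $A_K^{N-1}$ is small. Exact guarantees without invariant sets are available with deadbeat tightening [14]. The cost (9) gives one for a general stabilizing $K$. Let $\mathcal X_N^0$ be the feasible set of (2) with the terminal constraint $\bar x(N)=0$.

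**Theorem 4 (Uniform gains).** *Suppose that Assumption 1(i)–(ii) holds and the cost is (9).*

*(a) For every admissible $(N,\mathcal Z,\Omega)$, every feasible $x(0)$ and every $1\le p\le\infty$,*
$$\|z\|_p\le C\big(\|x(0)\|+\tilde V_N^*(x(0))^{1/2}+\|w\|_p\big),\tag{10}$$
*with $C$ independent of $(p,N,\mathcal Z,\Omega)$.*

*(b) Suppose that $(A,B)$ is controllable, $\mathcal Z$ is bounded, and $\bigcap_i\mathcal Z(i)$ contains a neighborhood of the origin. There is an integer $j_0$ with the following property. For every $N>j_0$ and $x(0)\in\mathcal X^0_{N-j_0}$, the controller with terminal constraint $\bar x(N)=0$ stays feasible for all disturbances in $\mathcal W$, and (10) holds with $C$ independent of $(p,N)$.*

*Proof.* See Appendix E.

Part (b) does not settle the same question for the original cost in (2).

## 6. Case study

Consider an integrator with sampling time $T_s<1/2$,
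$$x(k+1)=x(k)+T_s\big(u(k)+d(k)\big),$$
with $Q=R=1$, $K=-2$ and the matched terminal pair. Here $P_K=5/(4T_s(1-T_s))$ and $T_s^2P_*^2=1+T_s^2P_*$. Therefore $\Delta\sim1/(4T_s)$ as $T_s\to0$. The gain from $d$ to $x_K$ is $1/2$. Using Corollary 1 for the last row, the $\ell_2$ gains from $d$ to $z$ are as follows.

| Controller | Gain as $T_s\to0$ |
|---|---|
| Linear law $u=Kx$ | $\sqrt5/2$ |
| LQR | tends to $\sqrt2$ |
| Robust MPC, worst case over $\mathcal M$ | asymptotic to $1/(4\sqrt{T_s})$ |

Both linear designs keep a bounded gain under fast sampling. The predictive controller built from the same gain and weights can be worse than both by an arbitrarily large factor.

## 7. Conclusions

Separating the tightening gain from the cost has a price that is measured by $P_K-P_*$. For every admissible convex constraint set, the resulting energy amplification obeys (4). For matched terminal ingredients with $\Gamma>0$, and over the polytopic constraints of the augmented plant, this inequality is a complete description of quadratic performance. In that class, the worst-case $\ell_p$ gain is of order $N^{|1-2/p|}$. Increasing stage weights remove the dependence on the horizon without changing the feasible set. It remains open to find the exact gains when the constraints are boxes or may not involve auxiliary variables.

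## Appendix A. Proof of the energy inequality

A *plan* $\mathbf z$ is a nominal trajectory $(\bar x(0),\bar u(0),\dots,\bar u(N-1),\bar x(N))$, with no constraints imposed. Its stages are $\mathbf z_i=(\bar x(i),\bar u(i))$. Plans form a vector space. The cost in (2) is a squared norm $\|\mathbf z\|_V^2$ on this space, with inner product $\langle\cdot,\cdot\rangle_V$.

Let $S$ delete the first stage and append one with input $K_t\bar x(N)$. By Assumption 1(ii),
$$\|S\mathbf z\|_V^2\le\|\mathbf z\|_V^2-|\mathbf z_0|^2.\tag{A.1}$$
Let $\Phi w$ be the plan that starts at $w$, uses $K$ at stages $0,\dots,N-2$, and uses $K_t$ at stage $N-1$.

If $\mathbf z$ is feasible and $w\in\mathcal W$, then $S\mathbf z+\Phi w$ is feasible at the successor state. This is the candidate of [1, Theorem 1]. Indeed, for $i\le N-2$ its stage $i$ is $\mathbf z_{i+1}+C_KA_K^iw\in\mathcal Z(i)$. Its state at stage $N-1$ is $\bar x(N)+A_K^{N-1}w\in\Omega$. Assumption 1(iii) then gives the last stage constraint and the terminal constraint.

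**Dissipation.** Let $\mathbf z^k$ be the optimal plan at time $k$. Define the plans of a linear controller that never reoptimizes:
$$\mathbf y^0=0,\qquad \mathbf y^{k}=S\mathbf y^{k-1}+\Phi w(k-1).$$
Put $\mathbf d^k=\mathbf z^k-\mathbf y^k$ and $\mathbf e^k=\mathbf z^k-S\mathbf z^{k-1}-\Phi w(k-1)$. The feasible set is convex and contains the candidate. Hence
$$\mathbf d^k=S\mathbf d^{k-1}+\mathbf e^k,\qquad \langle\mathbf e^k,\mathbf d^k+\mathbf y^k\rangle_V\le0.$$

Let $\Pi$ be the orthogonal projection onto the plans with zero initial state, and put $a_k=\|\Pi\mathbf y^k\|_V$. Since $\Pi\mathbf e^k=\mathbf e^k$,
$$\begin{aligned}\|S\mathbf d^{k-1}\|_V^2&=\|\mathbf d^k\|_V^2-2\langle\mathbf e^k,\mathbf d^k\rangle_V+\|\mathbf e^k\|_V^2\\&\ge\|\mathbf d^k\|_V^2+\|\mathbf e^k+\Pi\mathbf y^k\|_V^2-a_k^2.\end{aligned}$$
With $U_k=\|\mathbf d^k\|_V^2$, inequality (A.1) gives
$$U_k+|\mathbf d_0^{k-1}|^2+\|\mathbf e^k+\Pi\mathbf y^k\|_V^2\le U_{k-1}+a_k^2.\tag{A.2}$$
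Here $U_0=V_N^*(x(0))$ and $\mathbf d_0^k=z(k)-\mathbf y_0^k$. Summation yields
$$\sum_k|z(k)-\mathbf y_0^k|^2\le V_N^*(x(0))+\|a\|_2^2.\tag{A.3}$$

**Comparison with the linear law.** We show that, for every $p$,
$$\|(\mathbf y_0^k)_k-z_K\|_p\le C\varepsilon_N\|w\|_p,\qquad \|a\|_p\le\|\Delta^{1/2}x_K\|_p+C\varepsilon_N\|w\|_p.\tag{A.4}$$

Let $\Psi x$ be the plan from $x$ that uses $K$ at every stage. Every plan from $x$ costs at least $\|x\|_{P_*}^2$, because its continuation by $K_t$ costs at most its terminal penalty. Applying this to $(I-\Pi)\Psi x$ gives
$$\|\Pi\Psi x\|_V^2\le\|\Psi x\|_V^2-\|x\|_{P_*}^2.$$
For a matched pair, $\mathbf y^k=\Psi x_K(k)$ and $\|\Psi x\|_V^2=\|x\|_{P_K}^2$. This proves (A.4) in that case.

In general, the same inequality gives $\|\Pi\Psi x\|_V\le\|x\|_\Delta+\|A_K^Nx\|_P$. Moreover,
$$\mathbf y^k-\Psi x_K(k)=\sum_{j<k}(S^j\Phi-\Psi A_K^j)\,w(k-1-j).$$
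The maps $S^j\Phi$ and $\Psi A_K^j$ are the windows $[j,j+N]$ of two impulse responses that agree before time $N-1$. Since $A_t$ and $A_K$ are Schur stable, the norms of the remaining terms of each response sum to at most $C\|A_K^{N-1}\|$. Each time belongs to at most $N+1$ windows. Therefore
$$\sum_j\|S^j\Phi-\Psi A_K^j\|\le C\varepsilon_N,$$
and Young's convolution inequality proves (A.4).

Inequalities (A.3) and (A.4) give (4). The zero plan is feasible at the origin by Assumption 1(iii), so $V_N^*(0)=0$. ∎

## Appendix B. Proof of the realization of a revision sequence

We label the prescribed plans with points on moment curves, the device that underlies cyclic polytopes. The labels leave the optimizer only the segment between the inherited plan and the next one.

**Labels and edges.** Put $\mu(\tau,h)=(1,\tau,\tau^2,h,h^2,h^3)$. Let $\xi^0=0$. For $1\le s\le T$, let
$$\xi^s(\tau)=\mu\big(\tau,\min\{N-1,\,s+N-\tau\}\big)\qquad\text{if }2\le\tau\le s+N-1,$$
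and $\xi^s(\tau)=0$ otherwise. Define the *edges*
$$E(s,\tau)=\big(v^s(\tau),\,r^s(\tau),\,\xi^s(\tau),\,\xi^s(\tau+1)\big),\qquad 0\le s\le T,\ \tau\ge0.$$
We call the last two components the *tail* and the *head*. There are three kinds of edge.

1. If $s=0$, $\tau=0$ or $\tau\ge s+N$, the edge is zero.
2. If $1\le\tau\le s$, it is a *waiting* edge and equals $E(\tau,\tau)$. Its head is $\mu(\tau+1,N-1)$. Its tail is $\mu(\tau,N-1)$ if $\tau\ge2$, and zero if $\tau=1$.
3. If $s\ge1$ and $s<\tau<s+N$, it is a *countdown* edge. Its tail is $\mu(\tau,h)$ with $h=s+N-\tau$. Its head is $\mu(\tau+1,h-1)$ if $h\ge2$, and zero if $h=1$.

An edge that is not a waiting edge is determined by its tail. Let $\mathcal E$ be the convex hull of the finitely many distinct edges.

**Claim.** *Fix $1\le t\le T$. Let $p_t,\dots,p_{t+N-1}\in\mathcal E$ be such that the head of each is the tail of the next, the first tail is $\xi^{t-1}(t)$, and the last head is zero. Then there is $\theta\in[0,1]$ such that*
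$$p_k=(1-\theta)E(t-1,k)+\theta E(t,k)\qquad\text{for all }k.\tag{B.1}$$

To prove this, write each $p_k$ as a convex combination of edges. Let $\varphi(j)=j(j+1)(2j+1)$. Let $\ell_k$ be the linear functional on $\mathbb R^6$ with
$$\ell_k(\mu(\tau,h))=\varphi(k+h-t-N).$$
For $t\le k\le t+N-1$, the increment $\ell_{k+1}(\text{head})-\ell_k(\text{tail})$ of an edge is:

- zero for a zero edge or a countdown edge with $h\ge2$;
- $-\varphi(k+1-t-N)\ge0$ for a countdown edge with $h=1$;
- $\varphi(k-t)$ or $\varphi(k-t)-\varphi(k-t-1)=6(k-t)^2$ for a waiting edge.

All increments are nonnegative, and those of waiting edges are positive when $k>t$. The increments of the points $p_k$ telescope to $-\ell_t(\xi^{t-1}(t))$. This is zero, because $\xi^0=0$ and $\varphi(-1)=0$. Hence no waiting edge has positive weight in $p_k$ for $k>t$.

Next put $h_k=t+N-k$, and consider the linear functional whose value at $\mu(\tau,h)$ is
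$$(\tau-k)^2+(h-h_k)(h-h_k+1).$$
It is nonnegative on all tails. Among them it can vanish only at $0$, $\mu(k,h_k)$ and $\mu(k,h_k-1)$. These three points are affinely independent, and the functional vanishes at all three. A point in their convex hull thus has at most one representation as a convex combination of distinct tails.

For $k=t$, this shows that $p_t$ uses only edges with tail $\xi^{t-1}(t)$. These are $E(t-1,t)$ and $E(t,t)$, which defines $\theta$. If (B.1) holds at $k-1$, the tail of $p_k$ is $(1-\theta)\xi^{t-1}(k)+\theta\xi^t(k)$. Here $\xi^t(k)=\mu(k,h_k)$ and $\xi^{t-1}(k)\in\{0,\mu(k,h_k-1)\}$. The representation is unique and waiting edges are excluded, so (B.1) holds at $k$. This proves the claim.

**The constraints.** For $\kappa>0$, set
$$\mathcal Z=\big\{(x,\xi,u,\nu,r):\ (u-Kx,\,r,\,\xi/\kappa,\,\nu/\kappa)\in\mathcal E,\ \ x\in\Omega_x\oplus\mathcal H(N-1)\big\}$$
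and $\Omega=\Omega_x\times\{0\}$. To choose $\Omega_x$, approximate a Lyapunov ellipsoid of $A_K$ by a symmetric polytope that $A_K$ contracts. A large enough multiple $\Omega_x$ of it satisfies $A_K\Omega_x\oplus\mathcal L(N)\subseteq\Omega_x$. We also require that $\Omega_x\ominus\mathcal L(N)$ contain every state of the bounded trajectories $Gv^t+Fw_{<t}$, $t\le T$.

Translation by $C_K\mathcal H(i)$ does not change $(u-Kx,r,\xi,\nu)$. The condition involving $\mathcal E$ is therefore not tightened. Since $0\in\mathcal E$, the triple $(N,\mathcal Z,\Omega)$ is admissible.

**The closed loop.** At time zero the optimal plan is zero. Suppose the prescribed plans have been chosen before time $t$, so that $\xi(t)=\kappa\xi^{t-1}(t)$. By the claim, every feasible plan at time $t$ has the form (B.1). The plan with $\theta=1$ is feasible by the choice of $\Omega_x$.

Put $v_\theta=(1-\theta)v^{t-1}+\theta v^t$, and define $r_\theta$ likewise. These signals vanish from time $t+N$ on and do not depend on $\theta$ before time $t$. Since the terminal weight is $P_K$, the cost of the plan equals
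$$\|Gv_\theta+Fw_{<t}\|_2^2+\|r_\theta\|_2^2+\kappa^2g_t(\theta)$$
up to a constant, where the quadratic $g_t$ does not depend on $\kappa$. The derivative at $\theta=1$ is twice the left side of (7), plus $\kappa^2g_t'(1)$.

Choose $\kappa$ so small that this derivative is negative and $\kappa^2g_t(1)\le1$ for all $1\le t\le T$. By convexity, $\theta=1$ is optimal. This completes the induction. ∎

## Appendix C. Proof of the completeness of the energy inequality

The implication (c)⇒(b) is immediate. The implication (b)⇒(a) follows from Theorem 1.

For (b)⇒(c) we use Yakubovich's S-lemma [15]: if $J_0,J_q$ are quadratic forms on a real vector space, $J_0$ takes a negative value, and $J_0\le0$ implies $J_q\le0$, then $J_q\le\lambda J_0$ for some $\lambda\ge0$. Here $J_0$ takes a negative value because $\Gamma>0$.

It remains to prove (a)⇒(b). Suppose that (b) fails at some pair. Add a small multiple of a pair on which $J_0<0$, with the sign that makes the cross term of $J_0$ nonpositive. Then truncate and scale. We obtain finitely supported $(\hat w,\hat v)$, with $\hat w(k)\in\mathcal W$, such that
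$$J_0(\hat w,\hat v)<0<J_q(\hat w,\hat v).$$
We make the closed loop repeat this pair many times. The use of widely separated copies of a signal follows the proofs of losslessness of the S-procedure [16].

**Step 1: one episode.** By (8) and $J_0<0$, there are finitely many finitely supported signals $f^t$, $t\ge1$, each vanishing before its index $t$, such that
$$\|G\hat v\|_2^2+\sum_t\big(\|Gf^t\|_2^2+2\langle Gf^t,F\hat w_{<t}\rangle\big)<0.\tag{C.1}$$
Delay $\hat w$, $\hat v$, the signals $f^t$ and their indices by $L_0$ steps. Then define
$$f^1=\dots=f^{L_0}=\frac1{L_0}\Big(\hat v-\sum_{t>L_0}f^t\Big).$$
These signals vanish before time $L_0$, and $\hat w_{<t}=0$ for $t\le L_0$. They add only $O(1/L_0)$ to the left side of (C.1). Fix $L_0$ so that (C.1) still holds.

Now $\sum_tf^t=\hat v$. Put $\hat c_t=\langle Gf^t,\,G(f^1+\dots+f^t)+F\hat w_{<t}\rangle$. Expanding $\|G\sum_tf^t\|_2^2$ shows that $2\sum_t\hat c_t$ equals the left side of (C.1). Hence $\sum_t\hat c_t=-2\eta$ for some $\eta>0$.

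**Step 2: repetition.** Let $L$ exceed all the supports and indices above, and set the undefined $f^t$ to zero. Starting at a time $t_0$ to be chosen, repeat $\hat w$ and the revisions $f^1,\dots,f^L$ with period $L$. Write $t_j=t_0+jL$, and let $x$ be the state of the resulting prescribed trajectory.

Suppose that the inputs planned up to time $t_0$ vanish from $t_0$ on. The past then affects episode $j$ only through the free responses of $A_K$ from $x(t_j)$ and $x_K(t_j)$. Given $\epsilon>0$, take $L$ large. If these two states have norm at most $\epsilon$ for $j=0$, they do so for all $j$.

Only a fixed number of the $f^t$ are nonzero. For these, $c_{t_j+t}-\hat c_t$ is a fixed linear function of $x(t_j)$; for the others it is zero. Similarly, the sum of $q$ over an episode tends to $J_q(\hat w,\hat v)$ as $\epsilon\to0$ and $L\to\infty$. We can therefore fix $\epsilon$, $L$ and $\Lambda$ so that, over every episode,
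$$\sum c_t\le-\eta,\qquad \sum|c_t|\le\Lambda,\qquad \sum q\ge\tfrac12J_q(\hat w,\hat v).\tag{C.2}$$

**Step 3: enforcing (7) at every time.** Take $r^t=\rho_t\delta_N$, where $N$ will be at least the final time $T$. Condition (7) becomes
$$c_t+\rho_t(\rho_t-\rho_{t-1})<0.$$
Fix $\rho>0$ with $\rho^2>4\Lambda^2L/\eta$. In an episode that starts at level $\rho$, let $\bar c\le-\eta/L$ be the mean of the $c_t$, and set
$$\rho_t=\rho_{t-1}-(c_t-\bar c)/\rho.$$
The episode ends at level $\rho$ again, and $|\rho_t-\rho|\le2\Lambda/\rho$ throughout. Therefore
$$c_t+\rho_t(\rho_t-\rho_{t-1})=\bar c-(c_t-\bar c)\frac{\rho_t-\rho}{\rho}\le-\frac\eta L+\frac{4\Lambda^2}{\rho^2}<0.$$

**Step 4: starting from the origin.** Begin with $\rho_0=0$ and make charging steps with $\rho_t^2=\rho_{t-1}^2+b$ until $\rho_t>\rho$. These satisfy (7), since $c_t\le-2b$ and $\rho_t(\rho_t-\rho_{t-1})\le b$.

Then apply no disturbance and make no revision of $v$, while $\rho_t$ decreases strictly to $\rho$. These steps also satisfy (7). Use enough of them that the planned values of $v$ are exhausted and $\|x\|,\|x_K\|\le\epsilon$. This defines $t_0$, independently of the number of episodes.

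**Step 5: conclusion.** Use $n_e$ episodes, put $T=t_0+n_eL$, and take $N\ge\max\{T,N_0\}$. Proposition 1 realizes the sequence. Set $w(k)=0$ for $k\ge T$.

The optimal cost at time $T$ is at most $\|x(T)\|_{P_K}^2+\rho^2+1$. By Theorem 1, restarted at $T$ with zero disturbance, this also bounds $\sum_{k\ge T}|z(k)|^2$. The energy of $z_K$ after $T$ is bounded as well. Thus the times before $t_0$ and after $T$ contribute an amount bounded independently of $n_e$. By (C.2),
$$\sum_kq(z(k),z_K(k),w(k))\ge\tfrac12n_eJ_q(\hat w,\hat v)-C.$$
This is positive for large $n_e$, so (a) fails. ∎

**Proof of Corollary 1.** For $q=|z-z_K|^2-\gamma^2\|w\|^2$, condition (b) holds exactly when $\gamma\ge\Gamma$.

For $q=|z|^2-\gamma^2\|w\|^2$, we must maximize $\|Fw+Gv\|_2^2$ subject to $\|Gv\|_2\le\|\Delta^{1/2}x_K\|_2$. The range of $G$ is closed, because $v=u-Kx$ is a bounded left inverse. The components of $Fw$ orthogonal to this range and within it have squared norms $J_c(w)$ and $\|z_K\|_2^2-J_c(w)$. Aligning $Gv$ with the second component gives (6). The last assertion follows from (6) and the triangle inequality. ∎

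## Appendix D. Proof of the dependence on the horizon

**Upper bound.** We use the notation of Appendix A. Put
$$D_k=\sum_{j=1}^N\Big(|\mathbf d_0^{k+j-1}|^2+\tfrac12\|\mathbf e^{k+j}\|_V^2\Big).$$
Since $\|\mathbf e^k+\Pi\mathbf y^k\|_V^2\ge\frac12\|\mathbf e^k\|_V^2-a_k^2$, summing (A.2) gives
$$U_{k+N}+D_k\le U_k+2\sum_{j=1}^Na_{k+j}^2.$$

For $i<N$ we have $\mathbf d_i^k=\mathbf d_0^{k+i}-\sum_{j=1}^i\mathbf e^{k+j}_{i-j}$. By the Cauchy–Schwarz inequality,
$$|\mathbf d_i^k|^2\le(1+2i)\Big(|\mathbf d_0^{k+i}|^2+\tfrac12\sum_{j=1}^i|\mathbf e^{k+j}_{i-j}|^2\Big).$$
Hence $\sum_{i<N}|\mathbf d_i^k|^2\le2ND_k$. The terminal penalty of a plan is at most a fixed multiple of its last stage cost. Thus $U_k\le C_1ND_k$ for a constant $C_1\ge2$, and
$$U_{k+N}\le\Big(1-\frac1{C_1N}\Big)U_k+2\sum_{j=1}^Na_{k+j}^2.\tag{D.1}$$

Divide time into blocks $I_l=[lN^2,(l+1)N^2-1]$. Put $\alpha_l^2=\sum_{k\in I_l}a_{k+1}^2$ and $o_l^2=\sum_{k\in I_l}|\mathbf d_0^k|^2$. Applying (D.1) $N$ times, and summing (A.2), gives
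$$U_{(l+1)N^2}^{1/2}\le e^{-1/(2C_1)}U_{lN^2}^{1/2}+\sqrt2\,\alpha_l,\qquad o_l\le U_{lN^2}^{1/2}+\alpha_l.$$
Since $U_0=0$, we obtain $\|o\|_p\le C\|\alpha\|_p$.

We now compare norms within blocks of length $N^2$.

- For $p\ge2$, $\|(\mathbf d_0^k)_k\|_p\le\|o\|_p$ and $\|\alpha\|_p\le N^{1-2/p}\|a\|_p$.
- For $p\le2$, $\|(\mathbf d_0^k)_k\|_p\le N^{2/p-1}\|o\|_p$ and $\|\alpha\|_p\le\|a\|_p$.

By (A.4), both $\|a\|_p$ and $\|(\mathbf y_0^k)_k\|_p$ are at most $C\|w\|_p$. Since $z(k)=\mathbf d_0^k+\mathbf y_0^k$, part (a) follows.

**Lower bound.** Since $\|u-Kx\|\le C|z|$, it suffices to make $v=u-Kx$ large. We use the classical sine window
$$\psi^t(\tau)=\sqrt{2/N}\,\sin\big(\pi(\tau-t)/N\big),\qquad t<\tau<t+N,$$
extended by zero. It has unit norm, and $\langle\psi^t,\psi^{t-1}\rangle=\chi:=\cos(\pi/N)$. For $r^t=\rho_t\psi^t$, the difference $r^t-r^{t-1}$ is supported in $[t,t+N-1]$, and
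$$\langle r^t-r^{t-1},r^t\rangle=\rho_t^2-\chi\rho_t\rho_{t-1}.\tag{D.2}$$
Let $N\ge N_0$ be large and put $\rho_0=0$.

*Case $p\ge2$.* Make charging steps at $t=1,\dots,N^2$, with $\rho_t^2=\chi^2\rho_{t-1}^2+b$. Since $\rho_t\ge\chi\rho_{t-1}$, the quantity (D.2) is at most $b$, so (7) holds. The final level $\rho$ satisfies
$$\rho^2\ge bN^2\chi^{2N^2}\ge cN^2.$$

At $T=N^2+1$, put $r^T=r^{T-1}/2$ and make a kick of size $\rho/3$. The left side of (7) is at most $\rho^2/9-\rho^2/4<0$. The charging steps contribute at most $\|f\|_1$ to $\|v^T(T)\|$, so $\|v^T(T)\|\ge cN$. On the other hand, $\|w\|_p=N^{2/p}\|\bar w\|$. Proposition 1 gives a gain of at least $cN^{1-2/p}$.

*Case $p\le2$.* Make one charging step, with $\rho_1=\sqrt b$. Put $\vartheta=\chi-2/N^2$, which exceeds $1/2$ for large $N$. For $t=2,\dots,N^2$, set $\rho_t=\vartheta\rho_{t-1}$ and make a kick of size $\rho_{t-1}/N$. By (D.2), the left side of (7) is at most
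$$\rho_{t-1}^2(1-2\vartheta)/N^2<0.$$

The numbers $\vartheta^{N^2}$ are bounded away from zero. Therefore $\|v(t)\|\ge c/N$ for $N_0<t\le N^2$, while $\|w\|_p=\|\bar w\|$. Proposition 1 gives a gain of at least $cN^{2/p-1}$. ∎

## Appendix E. Proof of the uniform gains for increasing weights

Let $\|\mathbf z\|_\beta$ be the seminorm on plans whose square is (9). It is strictly convex after squaring on plans with a given initial state, so the optimal plan $\mathbf z^k$ is unique. Choose $\beta_0<\beta$ larger than the spectral radii of $A_K$ and $A_t$.

**(a)** Directly from (9),
$$\|S\mathbf z\|_\beta\le\beta\|\mathbf z\|_\beta,\qquad \|\Phi w\|_\beta^2=\sum_{i=0}^{N-2}\beta^{-2i}\|(K-K_t)A_K^iw\|^2\le C\|w\|^2.$$
Feasibility of the candidate of Appendix A gives
$$\|\mathbf z^{k+1}\|_\beta\le\beta\|\mathbf z^k\|_\beta+C\|w(k)\|.\tag{E.1}$$
Moreover, $\|u(k)-K_tx(k)\|\le\|\mathbf z^k\|_\beta$, and
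$$x(k+1)=A_tx(k)+B\big(u(k)-K_tx(k)\big)+w(k).$$
Two applications of Young's inequality prove (10).

**(b)** Let $N\ge n$, and let $\mathbf z$ be feasible with $\bar x(N)=0$ and $\|\mathbf z\|_\beta\le\epsilon\beta^{-N}$. Then $\|\bar u(i)-K_t\bar x(i)\|\le\epsilon\beta^{i-N}$. Since $\bar x(0)$ is bounded and $\|A_t^i\|\le C\beta_0^i$,
$$|\mathbf z_i|\le C(\beta_0^i+\epsilon\beta^{i-N}).$$

The candidate $S\mathbf z+\Phi w$ satisfies the stage constraints for $i\le N-2$. Its terminal state is $A_tA_K^{N-1}w$. By controllability, a correction of size at most $C\beta_0^N\|w\|$ to its last $n$ inputs makes this state zero.

The last $n$ stages of the corrected plan have norm at most $C(\beta_0^N+\epsilon)$, and the earlier stages are unchanged. By the neighborhood assumption, we can fix $\epsilon>0$ so that the corrected plan is feasible for all large $N$ and all $w\in\mathcal W$.

The correction has seminorm at most $C(\beta_0/\beta)^N\|w\|$. Hence (E.1) holds, with a new constant, whenever $\|\mathbf z^k\|_\beta\le\epsilon\beta^{-N}$. For large $N$,
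$$C\max_{w\in\mathcal W}\|w\|\le(1-\beta)\epsilon\beta^{-N},$$
so this bound and feasibility both propagate for all time.

Finally, let $x(0)\in\mathcal X^0_{N-j_0}$. Extending its plan by zeros gives a feasible plan of length $N$. Since $\mathcal Z$ is bounded, its seminorm is at most $C\beta^{j_0-N}$. Choose $j_0$ so that $C\beta^{j_0}\le\epsilon$ and every $N>j_0$ is large enough for the preceding steps. Then (E.1) holds at all times, and (10) follows as in (a). ∎
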